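# The Pre-periodogram: Beyond Regularity in Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pre-periodogram is meant to act as a noisy image of an evolutionary spectrum. It is not positive, however, and its theory has relied on weights that are regular in time. We prove that its maximal partial integrals in frequency, summed over time, are at most $K(\log\log T)^K$ times the energy of the $T$ observations. This is an $\ell^2\times\ell^2\to\ell^1$ estimate for the resonant bilinear Hilbert–Carleson operator, and its proof uses quadratic Fourier analysis. For convex band edges the factor can be replaced by a constant, which strengthens the recent uniform bound for Wigner integrals over convex sets. In the second part we deduce that any class of spectra with bounded variation in frequency can be estimated with its white noise minimax risk, the noise level being changed only by these factors.

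## 1 Introduction

Much of nonparametric spectral analysis consists in transferring results from the Gaussian white noise model
$$dY=f+\epsilon\,dW \tag{1}$$
to dependent data. For evolutionary spectra, Neumann and von Sachs [NvS95], [NvS97] did this with a statistic that involves no choice of segment length, now called the pre-periodogram. Keeping all available lags, it reads
$$I_t(\omega)=\frac1{2\pi}\sum_{1\le j,k\le T:\ \lceil (j+k)/2\rceil=t}X_jX_k\cos((j-k)\omega),\qquad 1\le t\le T .$$
All smoothing is left to weights $\psi$ in the time-frequency plane. The tails of an empirical coefficient $\sum_t\int\psi I_t$ then depend on its operator norm as a quadratic form in $X$.

For the ordinary periodogram, positivity bounds this norm by a multiple of $\sup|\psi|$. The pre-periodogram is a discrete Wigner distribution and has large oscillating cross terms. In [NvS95] they are controlled through product wavelets and bounded variation in time, in frequency and in both jointly. Dahlhaus and Polonik [DP09] place similar conditions on the weights. Joint bounded variation excludes a jump along a slanted curve. It also fails for the moving Doppler band that serves as the example in [NvS95].

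A related question has been studied in time-frequency analysis. Flandrin conjectured that the Wigner integral over a convex set never exceeds the energy. This was disproved in [DDL20]. Lerner [Le24] conjectured that it holds up to a constant, and this was recently proved for the plane in [U27]. That theorem requires convexity and permits cancellation between different times. We show that the second restriction can be dropped for free, and the first at a very small price.

Throughout, $K$ denotes absolute constants which may change from line to line.

**Theorem 1.1** *Let $T\ge16$ and $X\in\mathbb R^T$.*

*(i) With $\Gamma_T=K(\log\log T)^K$,*
$$\sum_{t=1}^T\ \sup_{0\le\lambda\le\pi}\Big|\int_0^\lambda I_t(\omega)\,d\omega\Big|\le\Gamma_T\sum_{t=1}^TX_t^2 .$$

*(ii) If $\lambda(t)\in[0,\pi]$ is convex or concave on each of $N$ intervals which partition $\{1,\dots,T\}$, then*
$$\sum_{t=1}^T\Big|\int_0^{\lambda(t)} I_t(\omega)\,d\omega\Big|\le K\log(N+1)\sum_{t=1}^TX_t^2 .$$

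The triangle inequality gives $\log T$ in (i). We have not been able to decide whether $\Gamma_T$ can be replaced by a constant.

For constant $\lambda$, part (ii) is essentially the theorem of Lacey and Thiele [LT99] on the bilinear Hilbert transform. The supremum in (i) combines this transform with Carleson's maximal operator. Such operators are bounded in [BBLV21] and [BHL25] under curvature assumptions, which exclude the linear, resonant phase needed here. The obstacle is invariance under multiplication by chirps. It also occurs for the trilinear Hilbert transform, for which Tao [T16] first used higher order Fourier analysis and an $L^3$ bound has recently appeared [O26].

We select structured sets from coarse to fine scales, following Fefferman [Fe73]. To find them we adapt the additive quadruple and symmetry arguments of Gowers [G98] and of Green and Tao [GT08]. The main new step is an exact random demodulation of each such set, with bounded weights. The sets are very sparse, but their number enters only through its logarithm. The proof of (ii) uses almost orthogonality of chirps, in the spirit of Lie [Li09].

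Section 2 proves Theorem 1.1. Section 3 compares minimax risks with those in model (1), for arbitrary classes of spectra, and ends with the Doppler example.

## 2 Energy inequalities for moving frequency bands

Let $e(z)=\exp(2\pi iz)$, let $|z|_{\mathbb T}$ be the distance from $z$ to $\mathbb Z$, and apply $\lfloor\cdot\rfloor$ and $\{\cdot\}$ coordinatewise. We write $\|x\|$ for the $\ell^2$ norm and $\|x\|_Q$ for its restriction to $Q$. The interval $3Q$ is the concentric triple of $Q$. We often put $j=t+s$ and $k=t-s$, and use the chirp identity
$$e((b+\gamma t)s)=q(t+s)\,\overline{q(t-s)},\qquad q(j)=e(bj/2+\gamma j^2/4). \tag{2}$$

Fix a smooth even $\chi$ supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. For $\lambda:\mathbb Z\to\mathbb R$ and dyadic $S$ define
$$B_S(t)=\sum_{s\ne0}x(t+s)\,y(t-s)\,e(\lambda(t)s)\,\frac{\chi(s/S)}s .$$
Let $B_\infty$ be the same sum without the cutoff.

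The quantity $2\pi\int_0^\lambda I_t$ equals
$$\lambda X_t^2+\sum_{s\ne0}X_{t+s}X_{t-s}\frac{\sin 2s\lambda}{2s}+\sum_sX_{t+s}X_{t-1-s}\frac{\sin(2s+1)\lambda}{2s+1},$$
where $X$ is extended by zero. We have $1/(2s+1)=1/(2s)+O(s^{-2})$, and a summable kernel contributes $O(\|X\|^2)$ after summation over $t$. Hence Theorem 1.1 follows from Theorems 2.1 and 2.4 below, applied with the frequency $\lambda/\pi$ and with $2T\le S<4T$.

### 2.1 Bands with arbitrary edges

**Theorem 2.1** *For all $\lambda$, all $x,y\in\ell^2(\mathbb Z)$ and dyadic $S\ge16$,*
$$\sum_t|B_S(t)|\le K(\log\log S)^K\|x\|\,\|y\| .$$

Apart from classical inequalities, the proof uses two known results. The first rests on Sanders' bounds [Sa12] for the Bogolyubov–Ruzsa lemma.

**(R1)** ([LSS24], Lemma A.1.) Let $E$ lie in an interval of $S$ integers, and let $0<\delta<1/2$ and $\tau>0$. Suppose that at least $\delta S^3$ quadruples in $E$ satisfy
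$$t_1+t_3=t_2+t_4,\qquad |\lambda(t_1)-\lambda(t_2)+\lambda(t_3)-\lambda(t_4)|_{\mathbb T}\le\tau .$$
Then there are $1\le d\le K\log^K(1/\delta)$, $a,\alpha\in\mathbb R^d$ and $b\in\mathbb R$ such that $|\lambda(t)-b-a\cdot\{\alpha t\}|_{\mathbb T}\le K\tau$ for at least $\exp(-K\log^K(1/\delta))S$ points of $E$.

The position of the interval and the convention for fractional parts are immaterial, since changing either adds one of at most $2^d$ constants.

**(R2)** ([DF22], a quantitative form of the sparse bounds of [CDO18].) Write $\langle F\rangle_{p,I}=(|I|^{-1}\int_I|F|^p)^{1/p}$ for open intervals $I$. Let $0<\varepsilon\le1/12$, $1/p=1/2+\varepsilon$ and $1/r=1-3\varepsilon$. For bounded, compactly supported $F,G,H$,
$$\Big|\,\mathrm{p.v.}\!\iint F(z+s)G(z-s)H(z)\frac{\chi(s/S)}s\,ds\,dz\Big|\le\frac K\varepsilon\int\sup_{I\ni z}\,\langle F\rangle_{p,I}\langle G\rangle_{p,I}\langle H\rangle_{r,I}\,dz .$$

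Here $\varepsilon=2-2/p-1/r$, and the kernels satisfy the Mihlin conditions uniformly in $S$. Any polynomial dependence on $1/\varepsilon$ would suffice for us.

#### 2.1.1 Random demodulation

Let $Q$ be an interval of $S$ integers and let $E\subset Q$. We call $E$ *$\delta$-correlated* if there are $x,y$ supported in $3Q$, with norms at most one, such that
$$\sum_{t\in E}|c(t)|\ge\delta S,\qquad c(t)=\sum_sx(t+s)y(t-s)e(\lambda(t)s).$$
We call $E$ *demodulable* if there are random functions with $|U|=|V|=1$ and $|W|\le K_0$ such that
$$e(\lambda(t)s)=\mathbb E\,[U(t+s)V(t-s)W(t)]\qquad(t\in E,\ |s|\le S). \tag{3}$$
Here $K_0$ is an absolute constant, determined by the next proof. It is essential that $K_0$ does not depend on $\delta$.

**Lemma 2.2** *For $\delta\le1/4$, every $\delta$-correlated set has a demodulable subset with at least $\exp(-K\log^K(1/\delta))S$ elements.*

*Proof.* Let $\eta$ denote quantities of the form $\exp(-K\log^K(1/\delta))$, which may change from line to line. Call a set *large* if it has at least $\eta S$ elements.

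*Step 1: a formula for $\lambda$.* Let $E_0=\{t\in E:|c(t)|\ge\delta/2\}$, so that $\sum_{E_0}|c|\ge\delta S/2$. On $3Q\times3Q$ define $A(j,k)=h(t)e(\lambda(t)j)$ if $j+k=2t$ with $t\in E_0$, and $A(j,k)=0$ otherwise. For a suitable unimodular $h$ we have $\|A\|\ge\delta S/2$.

Expand $\operatorname{tr}(AA^*)^2$ and fix the four midpoints, which satisfy $t_1+t_3=t_2+t_4$. What remains is a geometric sum with frequency $\Delta=\lambda(t_1)-\lambda(t_2)+\lambda(t_3)-\lambda(t_4)$. Therefore
$$\frac{\delta^4S^4}{16}\le\sum_{t_1+t_3=t_2+t_4}\min\Big\{3S,\frac1{2|\Delta|_{\mathbb T}}\Big\}.$$
It follows that at least $\delta^4S^3/96$ quadruples in $E_0$ have $|\Delta|_{\mathbb T}\le16/(\delta^4S)$.

Apply (R1), and sort the errors into intervals of length $\delta/(100S)$. After renaming parameters, we obtain a large set $F\subset E_0$ on which
$$|\lambda(t)-b-\gamma t-2P(2t)|_{\mathbb T}\le\frac\delta{100S},\qquad P(n)=\beta\cdot\lfloor\alpha n\rfloor, \tag{4}$$
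with $\alpha,\beta\in\mathbb R^d$ and $d\le K\log^K(1/\delta)$.

Replacing $\lambda$ by this approximation changes each $c(t)$ by less than $\delta/4$. By (2), the linear part can be absorbed into $x$ and $y$. Thus
$$\sum_{n\in2F}\Big|\sum_{j+k=n}x(j)y(k)\,e(P(n)(j-k))\Big|\ge\eta S, \tag{5}$$
where $2F=\{2t:t\in F\}$. We split $2P=\Theta+\Xi$, with
$$\Theta(n)=P(n)-\alpha\cdot\{\beta n\},\qquad\Xi(n)=P(n)+\alpha\cdot\{\beta n\}.$$

*Step 2: $\Theta$ is nearly constant on a large set.* Divide $[0,1)^d$ into $4^d$ half-open cubes, and classify each integer $n$ by the cube containing $\{\alpha n\}$. The classes of $j$, $k$ and $j+k$ determine the integer vector $\{\alpha j\}+\{\alpha k\}-\{\alpha(j+k)\}$. Hence they determine $P(j+k)-P(j)-P(k)$.

At the cost of a factor $64^{-d}$, we fix these three classes in (5). We absorb into $x,y$ the phases which depend on one variable only. The Cauchy–Schwarz inequality then gives
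$$\sum_{n\in\mathbb Z}\Big|\sum_{j+k=n}x(j)y(k)e(\sigma(j,k))\Big|^2\ge\eta S,\qquad\sigma(j,k)=jP(k)-kP(j),$$
where each of $x,y$ is supported in a single class.

Parametrize $j+k=j'+k'$ by $k=j'+z$ and $k'=j+z$. On the supports, $P(j+z)=P(j)+\mu(z)$ for a function $\mu$ of $z$ alone. The left side therefore equals
$$\sum_z\sum_{j,j'}b_z(j)\overline{b_z(j')}\,e(2\sigma(j,j')),\qquad b_z(j)=x(j)\overline{y(j+z)}\,e(j\mu(z)-zP(j)).$$
Since $\sum_z\|b_z\|^2\le1$, the matrix $e(2\sigma(j,j'))$ on $3Q\times3Q$ has norm at least $\eta S$.

Modulo one, $jP(j')\equiv\{\beta j\}\cdot\lfloor\alpha j'\rfloor$, so that
$$\sigma(j,j')\equiv-j'\Theta(j)-\{\beta j\}\cdot\{\alpha j'\}.$$
Expansion in a power series shows that entrywise multiplication by $e(-2\{\beta j\}\cdot\{\alpha j'\})$ increases an operator norm by at most $\exp(4\pi d)$. So the matrix $e(-2j'\Theta(j))$ also has norm at least $\eta S$. By the large sieve inequality, its squared norm is at most
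$$KS\max_\theta\#\{j\in3Q:|2\Theta(j)-\theta|_{\mathbb T}\le1/S\}.$$
Choosing one of the two halves of $\theta$ modulo one, we find a large set $G\subset3Q$ on which $\Theta$ is within $1/S$ of a constant modulo one.

The sets $2t+G$, $t\in F$, lie in an interval of $5S$ integers. Hence some integer $n$ belongs to $2t+G$ for a large set of $t$. The expression $\Theta(n)-\Theta(n-2t)-\Theta(2t)$ takes at most $4^d$ values. Consequently, on a large set $F'\subset F$, the function $\Theta(2t)$ is within $1/S$ of a constant modulo one.

*Step 3: demodulation of $\Xi$.* Put $\kappa=1/(18d)$. Pass to a large subset $F''\subset F'$ on which, for all $i$,
$$\{2\alpha_it\}\in[\rho_i,\rho_i+\kappa),\qquad\{2\beta_it\}\in[\rho_i',\rho_i'+\kappa).$$
We treat one coordinate and omit the index $i$. Let $\theta_1,\theta_2$ be independent and uniform on $[0,1)$, and define
$$\xi=\alpha j+\theta_1,\quad\zeta=\beta j+\theta_2,\qquad\xi'=\alpha k-\theta_1-\rho+1,\quad\zeta'=\beta k-\theta_2-\rho',$$
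$$U(j)=e(\zeta\lfloor\xi\rfloor),\qquad V(k)=e(-\zeta'\lfloor\xi'\rfloor).$$
Let $j=t+s$ and $k=t-s$ with $t\in F''$. Put $m=\lfloor2\alpha t\rfloor$, $v=\{2\alpha t\}-\rho$ and $v'=\{2\beta t\}-\rho'$. Then $\zeta+\zeta'\equiv v'$ modulo one, and
$$\lfloor\xi'\rfloor=m-\lfloor\xi\rfloor+\iota,\qquad\iota=\mathbf 1(\{\xi\}\le v).$$
This gives the exact identity
$$U(t+s)V(t-s)=e(v'\xi-m\zeta')\;e(-v'\{\xi\}-\iota\{\zeta'\}).$$

The first phase equals $s(\beta\lfloor2\alpha t\rfloor+\alpha\{2\beta t\}-\alpha\rho')$ plus a function of $(t,\theta_1,\theta_2)$. The latter can be cancelled by $W(t)$.

For every $s$, the pair $(\{\xi\},\{\zeta'\})$ is uniform on the unit square. Hence the expectation of the second factor does not depend on $s$. It differs from $1$ by at most $2\pi\kappa+2\kappa\le1/(2d)$.

Take independent variables for the $d$ coordinates and multiply. The product of the expectations has modulus at least $1/2$. Dividing by it, we obtain a representation of the form (3) for the frequency $\Xi(2t)-\alpha\cdot\rho'$, with $|W|\le2$.

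By (4) and Step 2, $\lambda(t)$ differs from this frequency on $F''$, modulo one, by an affine function and a remainder $|\vartheta(t)|\le2/S$. The affine function is handled by (2). The Fourier series of $\chi(s/(2S))e(\vartheta(t)s)$ gives
$$e(\vartheta(t)s)=\sum_nc_n(t)\,e\Big(\frac{ns}{4S}\Big)\quad(|s|\le S),\qquad|c_n(t)|\le\frac K{1+n^2}.$$
Drawing $n$ independently, with probabilities proportional to $(1+n^2)^{-1}$, and using (2) once more yields (3). ∎

#### 2.1.2 The contribution of a demodulable set

For a sequence $x$ let $\tilde x=\sum_jx(j)\mathbf 1_{[j-1/4,\,j+1/4]}$. Let $\tilde E$ be the corresponding thickening of a set $E$. With $\varepsilon,p,r$ as in (R2), put $M_pF(z)=\sup_{I\ni z}\langle F\rangle_{p,I}$ and
$$\Psi=M_p\tilde x\cdot M_p\tilde y,\qquad\Phi(t)=\int_{t-1/4}^{t+1/4}\Psi+\sum_{s\ne0}\frac{|x(t+s)y(t-s)|}{s^2}.$$
These functions depend only on $|x|$, $|y|$ and $\varepsilon$. The maximal theorem in $L^{1+2\varepsilon}$ gives
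$$\int\Psi+\sum_t\Phi(t)\le K\varepsilon^{-1}\|x\|\,\|y\|. \tag{6}$$

**Lemma 2.3** *If $E\subset Q$ is demodulable and $|Q|=S$, then*
$$\sum_{t\in E}|B_S(t)|\le K\varepsilon^{-2}\Big(\sum_{t\in E}\Phi(t)+2^{-1/(2\varepsilon)}\|x\|_{3Q}\|y\|_{3Q}\Big).$$

*Proof.* We may assume that $x,y$ are supported in $3Q$. By (3), it suffices to treat $\lambda=0$, since $xU$ and $yV$ have the same moduli as $x$ and $y$.

Take $|h|\le\mathbf 1_E$. The trilinear form in (R2), evaluated at $\tilde x,\tilde y,\tilde h$, equals
$$\frac18\sum_t\sum_{s\ne0}h(t)x(t+s)y(t-s)\Big(\frac{\chi(s/S)}s+O(s^{-2})\Big).$$
Indeed, only indices with $j+k=2t$ interact, and the term $s=0$ vanishes because the kernel is odd. The error is covered by $\Phi$. It remains to bound the maximal function in (R2).

For $0\le l\le1/\varepsilon$, let $\Psi_l(z)$ be the supremum of $\langle\tilde x\rangle_{p,I}\langle\tilde y\rangle_{p,I}$ over those $I\ni z$ in which $\tilde E$ has density in $(2^{-l-1},2^{-l}]$. On these intervals $\langle\tilde h\rangle_{r,I}\le8\cdot2^{-l}$. On all remaining intervals $\langle\tilde h\rangle_{r,I}\le2^{-1/(2\varepsilon)}$.

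The set $\{\Psi_l>\tau\}$ is a union of intervals contained in $\{\Psi>\tau\}$, in each of which $\tilde E$ has density above $2^{-l-1}$. Covering its compact subsets with overlap at most two gives
$$|\{\Psi_l>\tau\}|\le2^{l+2}\,|\tilde E\cap\{\Psi>\tau\}| .$$
Hence $\int\Psi_l\le2^{l+2}\int_{\tilde E}\Psi$. The integral on the right of (R2) is thus at most
$$K\varepsilon^{-1}\int_{\tilde E}\Psi+2^{-1/(2\varepsilon)}\int\Psi ,$$
and (6) completes the proof. ∎

#### 2.1.3 Proof of Theorem 2.1

Write $S=2^L$ and put $\delta=1/L$. We run through the scales $S'=S,S/2,\dots,2$, starting with all integers unmarked.

In each dyadic interval $Q$ of length $S'$ we repeat the following step. As long as the set of unmarked points of $Q$ is $\delta$-correlated, mark a demodulable subset given by Lemma 2.2. This happens at most $N_0=\exp(K\log^KL)$ times for each $Q$.

Let $S(t)$ be the scale at which $t$ is marked, with $S(t)=1$ if it never is. Since $B_1=0$,
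$$B_S(t)=B_{S(t)}(t)+\sum_{S(t)<S'\le S}\big(B_{S'}(t)-B_{S'/2}(t)\big). \tag{7}$$

For dyadic $Q$ of length $S'$, the set $\{t\in Q:S(t)<S'\}$ is not $\delta$-correlated. The kernel of $B_{S'}-B_{S'/2}$ is $\varphi(s/S')/S'$, where $\varphi(z)=(\chi(z)-\chi(2z))/z$ is smooth and compactly supported. Restrict $x,y$ to $3Q$, apply Fourier inversion to $\varphi$, and absorb the modulations by (2). This gives
$$\sum_{t\in Q,\ S(t)<S'}|B_{S'}(t)-B_{S'/2}(t)|\le K\delta\|x\|_{3Q}\|y\|_{3Q}.$$
So the last sum in (7) contributes at most $K\delta L\|x\|\|y\|=K\|x\|\|y\|$.

To each marked set we apply Lemma 2.3, with $1/\varepsilon=12+2\log_2(N_0L)$. The marked sets are disjoint, so by (6)
$$\sum_t|B_{S(t)}(t)|\le K\varepsilon^{-2}\big(\varepsilon^{-1}+2^{-1/(2\varepsilon)}N_0L\big)\|x\|\|y\|\le K\varepsilon^{-3}\|x\|\|y\| .$$
Finally, $1/\varepsilon\le K\log^KL$. ∎

### 2.2 Bands with convex edges

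**Theorem 2.4** *Let $x,y$ be finitely supported. Let $\lambda$ take values in $[-1,1]$ and be convex or concave on each of $N$ intervals which partition $\mathbb Z$. Then $\sum_t|B_\infty(t)|\le K\log(N+1)\|x\|\|y\|$.*

*Proof.* The kernel $1/|j-k|$, restricted to $j,k$ in different pieces, has norm at most $K\log(N+1)$. To see this, bisect the list of pieces repeatedly and use Hilbert's inequality at each level. We may therefore assume that $x,y$ are supported in a finite interval $J$ on which $\lambda$ is convex. The concave case follows by conjugation.

*Step 1: flat intervals.* Call a dyadic interval $I\subset J$ of length $a$ *flat* if the first differences of $\lambda$ within $I$ vary by at most $a^{-2}$. The maximal flat intervals partition $J$, and at most two of them have length one. From now on $I$ denotes a maximal flat interval.

Let $\sigma_I$ be the middle first difference in $I$, with $\sigma_I=0$ if $a=1$. Convexity gives $|\sigma_I|\le4/a$. On $I$, the function $\lambda$ is within $1/a$ of an affine function $\ell_I$ of slope $\sigma_I$. Let $q_I$ be the chirp attached to $\ell_I$ by (2).

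Suppose that $n$ intervals of length $a$ satisfy $a^2|\sigma_I-\sigma|\le v$. At least $n/2-2$ of their parents lie between the first and the last of them, and these parents are not flat. Since the differences of $\lambda$ increase, $n\le16v+4$. Thus for any $n$ distinct intervals of length $a$, and any $\sigma$,
$$\sum_I(1+a^2|\sigma_I-\sigma|)^{-1/2}\le K\sqrt n. \tag{8}$$

For $t\in I$, we split the sum $B_\infty(t)$ according to $j\in I+ma$ and $k\in I-m'a$. Only terms with $|m-m'|\le1$ occur.

*Step 2: the terms with $|m|\le1$.* If $m=m'=0$, replacing $\lambda$ by $\ell_I$ changes the kernel by $O(1/a)$. By (2) and the discrete Lacey–Thiele inequality, these terms contribute at most $K\|x\|_I\|y\|_I$. That inequality is the case $\lambda=0$, $\varepsilon=1/12$ of Lemma 2.3.

Let $M$ be the discrete maximal function. If $j,k\notin I$, then $j,k\in5I$ and $|j-k|\ge a$. These terms contribute at most $K\sum_{t\in I}Mx(t)My(t)$.

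Suppose that $j\in I$ and that $k$ lies outside $I$ on a given side. Since $t\in I$, the possible values of $|j-k|$ for fixed $j$ are within a factor two of each other. These terms contribute at most $K\sum_{j\in I}|x(j)|My(j)$, and the remaining case is symmetric. Summing over $I$ gives $K\|x\|\|y\|$.

*Step 3: the terms with $|m|\ge2$.* Here $|s-s_0|\le a/2$, where $s_0=(m+m')a/2$. Expand
$$\chi((s-s_0)/a)\,e((\lambda-\ell_I)(t)s)/s$$
in a Fourier series in $s$ of period $2a$. Its $n$th coefficient is at most $K/(a|m|(1+n^2))$, uniformly in $t\in I$.

For $P=(I,m)$ put
$$J_P=I+ma,\qquad x_P=xq_I\mathbf 1_{J_P},\qquad A_P(x)=a^{-1/4}\|\widehat{x_P}\|_{L^4(\mathbb T)} .$$
Define $A_P(y)$ in the same way with $\overline{q_I}$. By the Cauchy–Schwarz inequality and Plancherel's theorem, the term $(I,m,m')$ contributes at most $K|m|^{-1}A_{(I,m)}(x)A_{(I,-m')}(y)$. Summing over dyadic ranges of $|m|$, it suffices to prove that
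$$\sum_I\sum_{|m|\le R}A_{(I,m)}(x)^2\le KR^{15/16}\log R\ \|x\|^2\qquad(R\ge2). \tag{9}$$

The Hausdorff–Young inequality gives $A_P\le F_P^{1/4}G_P^{3/4}$, where
$$F_P=a^{-1/2}\|\widehat{x_P}\|_\infty,\qquad G_P^2=a\Big(\frac1a\sum_{J_P}|x|^{3/2}\Big)^{4/3}.$$

For dyadic $Q$ we have $\sum_{J_P\subset Q}|J_P|\le KR\log R\,|Q|$. Indeed, the relevant $I$ with $|I|\le|Q|/R$ are disjoint and lie in $3Q$, and each of the $O(\log R)$ larger lengths contributes at most $(2R+1)|Q|$. The dyadic Carleson embedding theorem with exponent $4/3$ now yields
$$\sum_PG_P^2\le KR\log R\ \|x\|^2. \tag{10}$$

Next, $F_P=|\langle x,e_P\rangle|$, where $e_P$ is a suitable modulation of $a^{-1/2}\overline{q_I}\mathbf 1_{J_P}$. Suppose that $J_P\subset J_{P'}$, with lengths $a$ and $wa$. Since $|\sigma_I-\sigma_{I'}|\le8/a$, van der Corput's second derivative estimate gives
$$|\langle e_P,e_{P'}\rangle|\le Kw^{-1/2}(1+a^2|\sigma_I-\sigma_{I'}|)^{-1/2}.$$

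Fix the two lengths. For given $P$, the sum over $P'$ is at most $KRw^{-1/2}$. For given $P'$, we bound the sum over $P$ by (8) in two ways:

- Grouping by $J_P$ gives $w$ groups of at most $2R+1$ intervals, and the bound $K(wR)^{1/2}$.
- Grouping by $m$ gives $2R+1$ groups of at most $w$ intervals, and the bound $KR$.

By Schur's test, the part of the Gram matrix with length ratio $w$ has norm at most $K\min\{R^{3/4},Rw^{-1/4}\}$. Summing over dyadic $w$, we obtain
$$\sum_PF_P^2\le KR^{3/4}\log R\ \|x\|^2 .$$
Together with (10) and Hölder's inequality, this proves (9). ∎

**Remark 2.1** Let $\mathcal W(g,h)$ be the Wigner distribution of $g,h\in C_c^\infty(\mathbb R)$. Let $C\subset\mathbb R^2$ be bounded and convex, with sections $C_u$. Apply Theorem 2.4 to the two edges of $C$ on a fine grid, and pass to the limit in the Riemann sums. This gives
$$\int\Big|\int_{C_u}\mathcal W(g,h)(u,\omega)\,d\omega\Big|\,du\le K\|g\|_2\|h\|_2 .$$
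The theorem of [U27] is this inequality with the absolute value outside both integrals.

## 3 Spectrum estimation

### 3.1 Tails of empirical coefficients

We regard spectra as functions on $\{1,\dots,T\}\times[0,\pi]$, with $\langle f,g\rangle=T^{-1}\sum_t\int_0^\pi fg\,d\omega$. Define
$$\Sigma(f)_{jk}=2\int_0^\pi f(\lceil(j+k)/2\rceil,\omega)\cos((j-k)\omega)\,d\omega .$$
Then $4\pi T\langle I,f\rangle=X'\Sigma(f)X$ and $\Sigma(1)=2\pi\,\mathrm{Id}$. Bessel's inequality gives $\|\Sigma(f)\|_{HS}^2\le4\pi T\|f\|^2$.

We consider an arbitrary class $\mathcal F$ which satisfies one of two assumptions.

**(A1)** For all $f\in\mathcal F$ and all $t$, $\sup|f(t,\cdot)|+TV(f(t,\cdot))\le D$. In this case put $\Gamma=\Gamma_T$.

**(A1')** Every $f\in\mathcal F$ is a mixture $\int h_\theta(t)\mathbf 1(\omega\le\lambda_\theta(t))\,d\nu(\theta)$, where $\nu$ has total mass at most $D$, $|h_\theta|\le1$, and each $\lambda_\theta$ is as in Theorem 1.1(ii). In this case put $\Gamma=\log(N+1)$.

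Neither $f$ in (A1) nor $h_\theta$ in (A1') needs any regularity in time. Under (A1), each $f(t,\cdot)$ is a mixture of indicators $\mathbf 1(\omega\le\lambda)$ of total mass at most $D$. So in both cases Theorem 1.1 gives
$$\|\Sigma(f)\|\le KD\Gamma. \tag{11}$$

The series need not be Gaussian or stationary.

**(A2)** $X=A\xi$, where $\|A\|\le\kappa$ and the $\xi_i$ are independent and centred, with sub-Gaussian norm at most one.

Below, $c$ and $C$ depend only on $D$ and $\kappa$. The Hanson–Wright inequality [RV13] bounds the probability that $\xi'H\xi$ deviates from its mean by more than $z$ by
$$2\exp\big(-c\min\{z^2/\|H\|_{HS}^2,\ z/\|H\|\}\big).$$
Combining it with (11), we obtain the following lemma.

**Lemma 3.1** *Assume (A2) and either (A1) or (A1'). For $\psi\in\mathcal F-\mathcal F$ and $z>0$,*
$$P(|\langle I-EI,\psi\rangle|\ge z)\le2\exp\big(-cT\min\{z^2/\|\psi\|^2,\ z/\Gamma\}\big).$$

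### 3.2 Comparison with the white noise model

Let $r(\mathcal F,\epsilon)$ be the minimax risk over $\mathcal F$ in model (1), for the loss $\|\hat f-f\|^2$.

**Theorem 3.2** *Let $\mathcal F$ satisfy (A1) or (A1').*

*A) There is an estimator $\hat f$, computed from the pre-periodogram, such that under (A2), for every $f\in\mathcal F$,*
$$E\|\hat f-f\|^2\le C\Big\{r\big(\mathcal F,C\sqrt{\Gamma/T}\big)+\frac\Gamma T+\|EI-f\|^2\Big\}.$$
*If $\operatorname{cov}(X)=\Sigma(f)$, the last term is at most $C\log(T)/T$.*

*B) Suppose that all $\Sigma(f)$, $f\in\mathcal F$, have eigenvalues in $[\kappa^{-2},\kappa^2]$. Then the minimax risk based on $X\sim N(0,\Sigma(f))$ is at least $c\,r(\mathcal F,c/\sqrt T)-C/T$.*

*Proof.* We use the local entropy method of Le Cam [LC73] and Birgé [B83]. Let $\delta(a)$ be the supremum of those $\delta$ for which $\mathcal F$ contains a $\delta$-separated set of diameter at most $4\delta$ with more than $\exp(a\delta^2)$ elements. Put $\delta(a)=0$ if there are none.

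*A lower bound.* Suppose that the Kullback–Leibler divergences of an experiment are at most $v\|f-g\|^2$. Fano's inequality, or the two-point bound for a set of two elements, gives
$$\text{minimax risk}\ \ge c\,\delta(64v)^2. \tag{12}$$

*An upper bound.* Suppose that an observation $Y$ satisfies
$$P(\langle Y-EY,\psi\rangle\ge\|\psi\|^2/4)\le2\exp(-b\|\psi\|^2)\qquad(\psi\in\mathcal F-\mathcal F).$$
Put $a=b/16$ and $\delta^2=2\delta(a)^2+1/b$. Let $\hat f$ minimize $\|g\|^2-2\langle Y,g\rangle$ over a maximal $3\delta$-separated net in $\mathcal F$.

For $\rho\ge\delta$, any subset of $\mathcal F$ of diameter at most $4\rho$ splits into at most $\exp(a\rho^2)$ sets of diameter at most $2\rho$. By iteration, a ball of radius $R\ge\delta$ contains at most $\exp(2aR^2)$ net points.

Let $g_0$ be a net point nearest to $f$, and let $\psi=\hat f-g_0$. Minimality gives $\|\psi\|^2\le2\langle Y-g_0,\psi\rangle$. If $\|\psi\|\ge4\|EY-g_0\|$, it follows that $\langle Y-EY,\psi\rangle\ge\|\psi\|^2/4$. Hence, for $R\ge\max\{\delta,4\|EY-g_0\|\}$,
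$$P(R\le\|\psi\|\le2R)\le2\exp(8aR^2-bR^2)=2\exp(-bR^2/2).$$
Summation over dyadic $R$ yields
$$E\|\hat f-f\|^2\le K\{\delta(b/16)^2+1/b+\|EY-f\|^2\}. \tag{13}$$

*Comparison.* In model (1), both $v$ and $b$ are of order $\epsilon^{-2}$. For the pre-periodogram, Lemma 3.1 gives $b=cT/\Gamma$. Part A follows from (13) for the pre-periodogram and (12) for model (1).

If $\operatorname{cov}(X)=\Sigma(f)$, then $EI_t$ is a Fourier partial sum of $f(t,\cdot)$ containing all lags up to $\min\{t-1,T-t\}$. By bounded variation, its squared error is at most $C/\min\{t,T+1-t\}$. Averaging over $t$ gives $C\log(T)/T$.

In part B, the divergences are at most $C\|\Sigma(f-g)\|_{HS}^2$, so $v=CT$. Apply (12) to the series and (13) to model (1). ∎

### 3.3 An example: moving band edges

The mobile radio spectrum in [NvS95] is built from Doppler profiles
$$\Big[1-\frac{\omega^2}{\omega_m(u)^2}\Big]_+^{1/2}=\int_0^1\mathbf 1(|\omega|\le\theta\,\omega_m(u))\frac{\theta\,d\theta}{\sqrt{1-\theta^2}},\qquad u=t/T,$$
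where $\omega_m$ is proportional to the speed of the vehicle. The mixed derivative of this profile is not integrable along a moving edge. Nevertheless, both speed curves used in [NvS95] satisfy (A1'), even after multiplication by an arbitrary bounded gain in time. Every speed curve satisfies (A1).

For explicit rates, consider a sharp edge, $f=1+\theta\,\mathbf 1(\omega\le\lambda(t/T))$, with $\theta=c/\Gamma$. By (11), the eigenvalues of $\Sigma(f)$ lie in $[\pi,3\pi]$. So a Gaussian series with this covariance exists, and both parts of Theorem 3.2 apply. The squared distance between two such spectra is $\theta^2$ times the mean absolute distance between their edges.

For convex edges, $\theta$ is a constant. The usual entropy and hypercube bounds ([Du74], [KT93]) give $\delta(a)^2\asymp a^{-2/3}$ for $a\asymp T$. The minimax risk therefore has the exact order $T^{-2/3}$.

For edges in a Hölder ball of any exponent $m>0$, the same bounds give the order $T^{-m/(m+1)}$, up to powers of $\log\log T$. In both cases these are the white noise rates.

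## References

[B83] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**, 181–237.

[BBLV21] Benea, C., Bernicot, F., Lie, V. and Vitturi, M. (2021). The non-resonant bilinear Hilbert–Carleson operator. arXiv:2106.09697.

[BHL25] Bényi, Á., Hu, B. and Lie, V. (2025). The bilinear Hilbert–Carleson operator along curves. The purely non-zero curvature case. arXiv:2507.04467.

[CDO18] Culiuc, A., Di Plinio, F. and Ou, Y. (2018). Domination of multilinear singular integrals by positive sparse forms. *J. London Math. Soc.* **98**, 369–392.

[DDL20] Delourme, B., Duyckaerts, T. and Lerner, N. (2020). On integrals over a convex set of the Wigner distribution. *J. Fourier Anal. Appl.* **26**, article 6.

[DF22] Di Plinio, F. and Fragkos, A. (2022). The weak-type Carleson theorem via wave packet estimates. arXiv:2204.08051.

[DP09] Dahlhaus, R. and Polonik, W. (2009). Empirical spectral processes for locally stationary time series. *Bernoulli* **15**, 1–39.

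[Du74] Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10**, 227–236.

[Fe73] Fefferman, C. (1973). Pointwise convergence of Fourier series. *Ann. Math.* **98**, 551–571.

[G98] Gowers, W. T. (1998). A new proof of Szemerédi's theorem for arithmetic progressions of length four. *Geom. Funct. Anal.* **8**, 529–551.

[GT08] Green, B. and Tao, T. (2008). An inverse theorem for the Gowers $U^3(G)$ norm. *Proc. Edinburgh Math. Soc.* **51**, 73–153.

[KT93] Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction.* Springer, New York.

[LC73] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38–53.

[Le24] Lerner, N. (2024). *Integrating the Wigner Distribution on Subsets of the Phase Space, a Survey.* Mem. Eur. Math. Soc. **12**.

[Li09] Lie, V. (2009). The (weak-$L^2$) boundedness of the quadratic Carleson operator. *Geom. Funct. Anal.* **19**, 457–497.

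[LSS24] Leng, J., Sah, A. and Sawhney, M. (2024). Quasipolynomial bounds on the inverse theorem for the Gowers $U^{s+1}[N]$-norm. arXiv:2402.17994.

[LT99] Lacey, M. and Thiele, C. (1999). On Calderón's conjecture. *Ann. Math.* **149**, 475–496.

[NvS95] Neumann, M. H. and von Sachs, R. (1995). Wavelet thresholding: beyond the Gaussian i.i.d. situation. In *Wavelets and Statistics*, Lecture Notes in Statistics **103**, 301–329. Springer, New York.

[NvS97] Neumann, M. H. and von Sachs, R. (1997). Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. *Ann. Statist.* **25**, 38–76.

[O26] OpenAI (2026). An $L^3$ bound for the trilinear Hilbert transform. Preprint, github.com/openai/math.

[RV13] Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

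[Sa12] Sanders, T. (2012). On the Bogolyubov–Ruzsa lemma. *Anal. PDE* **5**, 627–655.

[T16] Tao, T. (2016). Cancellation for the multilinear Hilbert transform. *Collect. Math.* **67**, 191–206.

[U27] *Uniform bounds for Wigner integrals over planar convex sets.* Preprint, arXiv:2612.40076.
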